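# Out-of-sample feasibility for linear Poisson regression and other barrier objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Poisson regression with signed weights is fitted on the open polytope where the training intensities are positive. A held-out observation may violate its own positivity constraint, and its loss is then infinite. We bound how often this happens. Consider the minimizer of an average of $n$ i.i.d. $\nu$-self-concordant barriers on $\mathbb R^d$ plus any strongly convex penalization. With confidence $1-\delta$, it violates a fresh constraint with probability
$$O\Big(\frac{d\log(2\nu)+\log(1/\delta)}{n}\Big).$$
No assumption on moments, margins or Vapnik–Chervonenkis dimension is needed. The rate is attained, factor $\log\nu$ included, by logarithmic losses with a ridge penalty. For Poisson regression with bounded labels, it removes the factor $\log(n/d)$ from the known bound. It also shows that the analytic center is an optimal PAC learner of half-spaces. The proof rests on a deterministic count of the sets of constraints that become violated when they are removed.

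## 1 Introduction

Some likelihoods are finite only on a set that depends on the data. Bompaire, Gaïffas and Bacry [3] study the problem
$$
\min_{w\in\Pi(X)}\ \psi^\top w+\frac1n\sum_{i=1}^n f_i(w^\top x_i)+\lambda g(w),\qquad \Pi(X)=\{w\in\mathbb R^d: w^\top x_i>0\ \text{for all } i\},
$$
where $\lambda>0$, $g:\mathbb R^d\to\mathbb R$ is $1$-strongly convex, and each $f_i$ blows up at the origin. Their main example is $f_i(t)=-y_i\log t$.

Their dual algorithm reaches minimizers with negative entries, and can therefore detect inhibition. This freedom has a cost, which they point out in [3, Section 5.2]. The minimizer may lie outside the polytope of a test sample, so they do not compare methods by test log-likelihood. We ask how large a fraction of new observations the minimizer can fail in this way.

It is convenient to let one observation carry several constraints. Given i.i.d. observations $z_1,\dots,z_n$, we consider
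$$
\hat w=\operatorname*{argmin}_{w\in\mathbb R^d}\ \psi^\top w+\frac1n\sum_{i=1}^n\big(h_{z_i}(w)+b_{z_i}(w)\big)+\lambda g(w). \tag{1}
$$
Here $\psi$, $\lambda$ and $g$ are fixed, $h_z$ is a finite convex function, and $b_z$ is a barrier for an open convex set $\Omega_z$. Our object is the *violation probability*
$$
V=\mathbb P_z(\hat w\notin\Omega_z),
$$
where $z$ is an independent copy of $z_1$. It is a function of the training sample.

**Definition 1** ([17, 18]). Let $\nu\ge1$. A closed convex function $b:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with non-empty open domain $\Omega$ is a *$\nu$-self-concordant barrier* if it is $C^3$ on $\Omega$ and, with $\|v\|_w^2=v^\top\nabla^2b(w)v$,
$$
|\nabla^3b(w)[v,v,v]|\le2\|v\|_w^3\qquad\text{and}\qquad|\nabla b(w)^\top v|\le\sqrt\nu\,\|v\|_w
$$
for all $w\in\Omega$ and $v\in\mathbb R^d$. The Hessian may be singular.

For example, $-\sum_l y_l\log(w^\top x_l)$ with all $y_l\ge1$ is such a barrier, with $\nu=\sum_ly_l$.

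**Related works.** When the $\Omega_z$ are half-spaces, every point that is feasible for the training sample has $V=O((d\log(n/d)+\log(1/\delta))/n)$ for $n\ge2d$, by Vapnik–Chervonenkis (VC) theory [2]. To our knowledge, this is the best distribution-free bound available for (1). Lam and Li [15] develop the VC approach for sample average approximation with infinite losses. Other feasibility results assume chain-structured domains or moment conditions [16], or treat finite decision sets and linear two-stage programs [9]. The finite-sample theory of self-concordant M-estimators in [20] relies on tail assumptions on the design.

The rate $(d+\log(1/\delta))/n$ cannot be improved for half-spaces [2, 13]. It is known to be achieved by majority votes [14], by convex programs with a deterministic objective and sampled hard constraints [6, 7], and by the hard-margin support vector machine [5]. The last two results use stable compression: the solution is determined by $O(d)$ constraints and does not change when the others are deleted. This is false for (1), where in general every observation moves the minimizer.

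**Our contribution.** We prove that $V=O((d\log(2\nu)+\log(1/\delta))/n)$ for all $\nu$-self-concordant barriers, and that the factor $\log(2\nu)$ is necessary. The result concerns the estimator (1) itself, with no voting, subsampling or perturbation. Table 1 compares the bounds.

| Constraint carried by one observation | VC theory | This paper |
|---|---|---|
| one half-space, with a bounded label | $d\log(n/d)/n$ | $d/n$, optimal |
| at most $\nu$ half-spaces, with unit labels | $d\log(n\nu/d)/n$ | $d\log(2\nu)/n$, attained |
| any $\nu$-self-concordant barrier | no bound | $d\log(2\nu)/n$, attained |

*Table 1. Order of the violation probability at constant confidence, for $n\ge 2d$.*

Stable compression is replaced by a counting theorem. Among any number of barriers, at most $e^{O(k+d)}\nu^d$ sets of size $k$ have the property that removing the set makes the minimizer violate all its members. This is an analogue for barriers of Clarkson's bound on the local minima of an arrangement [10].

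**Outline.** Section 2 gives the assumptions and Section 3 the main results. Section 4 applies them to Poisson regression, point processes and the analytic center. Section 5 lists what remains open. The proofs are in Section 6.

## 2 The barrier assumption

Throughout, $(w,z)\mapsto h_z(w)$, $(w,z)\mapsto b_z(w)$ and $z\mapsto\nu_z$ are measurable.

**Assumption 1.**

1. Each $b_z$ is a $\nu_z$-self-concordant barrier with domain $\Omega_z$.
2. Each $h_z:\mathbb R^d\to\mathbb R$ is convex, and every point outside $\Omega_z$ is a minimizer of $h_z$.
3. For every $N$, the domains of $N$ independent observations have a common point almost surely.

The second condition holds if $h_z=0$, and is void if $\Omega_z=\mathbb R^d$. It will accommodate the linear part of the Poisson loss. The third condition says that the training problem is feasible.

In one variable, the last inequality of Definition 1 reads $f'^2\le\nu f''$. The $L$-log smoothness of [3] is the reverse inequality, $Lf''\le f'^2$. The loss $-y\log t$ satisfies both with equality, for $L=\nu=y$. Log smoothness governs the speed of the solver in [3], whereas the barrier inequality governs feasibility here.

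We use two standard properties of self-concordance [17, Theorems 4.1.5 and 4.1.7]. They are statements about restrictions to lines, and remain valid for singular Hessians. First, for $w\in\Omega$,
$$
\|v\|_w<1\ \Longrightarrow\ w+v\in\Omega. \tag{2}
$$
Second, for $w,w'\in\Omega$, define the symmetric quantity
$$\Delta(w,w')=(\nabla b(w')-\nabla b(w))^\top(w'-w).$$
It satisfies $\Delta\ge r^2/(1+r)$, where $r=\|w'-w\|_w$. In particular,
$$
r\le\Delta+\sqrt\Delta\qquad\text{and}\qquad\min(1,r^2)\le2\Delta. \tag{3}
$$

## 3 Out-of-sample feasibility

### 3.1 The upper bound

**Theorem 1.** *Under Assumption 1, fix $\nu\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
V\le\mathbb P(\nu_z>\nu)+\frac{2e^6}{n}\Big(d\log\nu+17d+\log\frac2\delta\Big).
$$
*The same bound holds for $\mathbb EV$, with $\delta$ replaced by $1$.*

The proof is in Section 6.6. The bound does not depend on $\psi$, $\lambda$, $g$ or the scale of the features. We have not optimized the constants.

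VC theory gives nothing in this generality. Every bounded open convex subset of the plane has a barrier with parameter $O(1)$ [18]. Placing $2^m$ parameter values on a circle shows that the corresponding class of violation events shatters $m$ observations, for every $m$.

### 3.2 Counting violated sets

Theorem 1 follows from a statement in which nothing is random. Let $G:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed and strongly convex. Let $b_1,\dots,b_N$ be $\nu$-self-concordant barriers whose domains $\Omega_i$ have a common point in the domain of $G$. For $T\subset[N]=\{1,\dots,N\}$, put
$$
w_T=\operatorname*{argmin}_w\ G(w)+\sum_{i\notin T}b_i(w).
$$
We say that $T$ is *violated* if $w_T\notin\Omega_i$ for every $i\in T$.

**Theorem 2.** *For every $N$ and $k$, there are at most $e^{6k+17d}\,\nu^d$ violated sets of size $k$.*

The proof occupies Sections 6.2 to 6.5. Its scheme is the random sampling argument of Clarkson and Shor [11]. We construct one random point that falls near each $w_T$ with a probability bounded below independently of $N$. We then show that a given point can be near $w_T$ for only a few violated sets $T$.

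### 3.3 The dependence on the barrier parameter

With hard constraints and a deterministic objective, the complexity of each constraint does not affect the violation probability [6, 7]. With barriers it does.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $d\ge3$, $n\ge1$ and $\nu\ge1$, there is a finitely supported distribution of multisets $z\subset\mathbb R^d$, each of size at most $\nu$, such that the losses*
$$h_z=0,\qquad b_z(w)=-\sum_{x\in z}\log(w^\top x)$$
*satisfy Assumption 1 and, for $\psi=0$, $g=\frac12\|\cdot\|^2$ and every $\lambda>0$,*
$$
\mathbb EV\ge c\min\Big(1,\frac{d\log(2\nu)}n\Big).
$$

The proof is in Section 6.7. Together with Theorem 1, this determines the worst-case value of $\mathbb EV$ up to universal constants, jointly in $n$, $\nu$ and $d\ge3$. If $\nu$ is unrestricted, there is no distribution-free guarantee that vanishes with $n$, even in dimension three.

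## 4 Applications

### 4.1 Linear Poisson regression

Let $z=(x,y)\in\mathbb R^d\times\mathbb N$. As in [3, Section 4.1], the estimator minimizes
$$
\frac1n\sum_{i=1}^n\big(w^\top x_i-y_i\log(w^\top x_i)\big)+\lambda g(w),
$$
and only positive labels impose a constraint. This is (1) with $\psi=0$ and the following choices:

- if $y\ge1$, then $b_z=-y\log(w^\top x)$, $h_z=\max(w^\top x,0)$ and $\nu_z=y$;
- if $y=0$, then $b_z=0$, $h_z=w^\top x$ and $\nu_z=1$.

The first two conditions of Assumption 1 hold. The third holds, for instance, whenever the model has an intercept.

**Corollary 1.** *Suppose that the training polytope is almost surely non-empty for every sample size, and fix $Y\ge1$. For a universal constant $C$, with probability at least $1-\delta$,*
$$
\mathbb P_{(x,y)}\big(y\ge1,\ \hat w^\top x\le0\big)\le\mathbb P(y>Y)+C\,\frac{d\log(2Y)+\log(1/\delta)}n .
$$

The model may be misspecified, and the features may be signed and heavy-tailed. Bounded labels give the rate $d/n$. Labels with exponential tails give $d\log\log n/n$.

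For unit labels, a leave-one-out argument gives a small constant in expectation. It is proved in Section 6.8.

**Proposition 1.** *Under Assumption 1, suppose that each $b_z$ is either zero or of the form $-\log(w^\top x)$. Then $\mathbb EV\le4d/(n+1)$.*

### 4.2 Replicated point processes

Suppose we observe $n$ independent realizations of a point process on a fixed window, and fit the intensity $w^\top x(t)$ with a fixed feature map $x$. A realization $z$ has the loss
$$\psi^\top w-\sum_{t\in z}\log(w^\top x(t)),\qquad\psi=\int x(t)\,dt .$$
Its events may be arbitrarily dependent. Theorem 1 bounds the probability that a *whole* held-out realization has infinite loss, with $\nu_z=\max(1,|z|)$. The number of events thus enters only through its logarithm. The objective in Theorem 3 has the same form, so this logarithm cannot be removed.

### 4.3 The analytic center as a classifier

Let $(a,s)\in\mathbb R^d\times\{-1,1\}$ be strictly separated by a homogeneous half-space almost surely, and put $x=sa$. The minimizer of
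$$\tfrac12\|w\|^2-\frac1n\sum_i\log(w^\top x_i)$$
is the unit vector that maximizes $\prod_iw^\top x_i$ among those classifying the sample correctly. This is the analytic center of the version space on the sphere. Analytic centers were proposed as classifiers by Trafalis and Malyscheff [21]. Theorem 1 with $\nu=1$ gives the following.

**Corollary 2.** *The analytic center has classification error $O((d+\log(1/\delta))/n)$ with probability at least $1-\delta$. By the lower bounds of [2, 13], it is therefore a proper PAC learner of half-spaces with optimal sample complexity.*

## 5 Conclusion

The minimizer of a barrier objective is feasible for all but a fraction of order $d\log(2\nu)/n$ of new observations, and this order is exact in the worst case.

Two questions are not settled here. First, Theorem 3 uses several half-spaces per observation, so we do not know whether the factor $\log(2Y)$ is needed in Corollary 1. Second, our results do not cover the Hawkes likelihood of [3]. The events of a single trajectory are dependent, and for independent trajectories the compensator need not satisfy the second condition of Assumption 1.

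## 6 Proofs

Sections 6.2 to 6.5 prove Theorem 2 and use the notation of Section 3.2. The remaining sections prove Theorem 1, Theorem 3 and Proposition 1.

### 6.1 Preliminaries for the proofs

We write $\mathcal L(X)$ for the law of $X$. An inequality between two finite measures can be tested on non-negative $C^1$ functions with compact support. It is therefore preserved under weak limits.

We use the following classical facts.

- **Anderson's inequality [1].** If $X$ has an even log-concave density and $K$ is convex and symmetric, then $\mathbb P(X\in K)\ge\mathbb P(X\in y+K)$ for all $y$.
- **Vaaler's inequality [22].** If a matrix $A$ has $r$ columns and rank $r$, then $\{x:\|Ax\|_\infty\le1\}$ has volume at least $2^r\det(A^\top A)^{-1/2}$.
- **Change of measure.** If $F\ge0$ and $\mathbb Q\ll\mathbb P$, Jensen's inequality gives $\log\mathbb E_{\mathbb P}F\ge\mathbb E_{\mathbb Q}\log F-\mathrm{KL}(\mathbb Q\|\mathbb P)$.
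- **Optimality.** If $w$ minimizes $G+B$, where $B$ is convex, and finite and differentiable near $w$, then $-\nabla B(w)\in\partial G(w)$.

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. Let $\xi_1,\xi_2,\dots$ be independent, each being uniform on $[-1,1]$ with probability $1/2$ and a random sign otherwise. Put $\eta=1/(3\sqrt\nu)$, and define two kinds of laws on $\mathbb R^d$:

- $\mu_T$ is the law of the minimizer of $G+\sum_{i\notin T}(1+\eta U_i)b_i$;
- $\mu$ is the law of the minimizer of $G+\sum_{i=1}^N(1+\xi_i)b_i$, where terms of weight zero are deleted.

These are randomly weighted likelihoods in the sense of [19]. They serve only as a tool of the proof.

### 6.2 A common dominating measure

The identity behind the first lemma is a form of the box spline recurrence of de Boor and Höllig [4].

**Lemma 1.** *For all $a_1,\dots,a_m\in\mathbb R^d$,*
$$\mathcal L\Big(\eta\sum_iU_ia_i\Big)\le(2/\eta)^d\,\mathcal L\Big(\sum_i\xi_ia_i\Big).$$

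*Proof.* The vector $X=\sum_iU_ia_i$ has an even log-concave density on the span of the $a_i$, whose dimension is at most $d$. This density is non-increasing along rays. Hence
$$
\mathcal L(X)\le s^d\,\mathcal L(sX)\qquad\text{for } s\ge1. \tag{4}
$$
In particular $\mathcal L(\eta X)\le\eta^{-d}\mathcal L(X)$. It remains to show that $\mathcal L(X)\le2^d\mathcal L(\sum_i\xi_ia_i)$.

Let $\phi\ge0$ be $C^1$ with compact support. Differentiating (4) at $s=1$ gives
$$\mathbb E[X^\top\nabla\phi(X)]\ge-d\,\mathbb E\phi(X).$$
Let $X^{(i)}$ be obtained from $X$ by replacing $U_i$ with an independent random sign. For a $C^1$ function $f$ of one variable, we have $\frac12(f(1)+f(-1))=\mathbb E[f(U_i)+U_if'(U_i)]$. Therefore
$$
\sum_i\big(\mathbb E\phi(X)-\mathbb E\phi(X^{(i)})\big)=-\mathbb E[X^\top\nabla\phi(X)]\le d\,\mathbb E\phi(X). \tag{5}
$$

Now let each coefficient independently be uniform with probability $p$, and a random sign otherwise. Let $\Phi(p)$ be the expectation of $\phi$ at the resulting sum. By the product rule, $p\Phi'(p)$ is the expected sum, over the uniform coefficients, of the decrease in $\phi$ caused by replacing that coefficient with a sign.

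Condition on the set of uniform coefficients and on the values of the others, and apply (5) to a translate of $\phi$. This gives $p\Phi'(p)\le d\,\Phi(p)$. Thus $p^{-d}\Phi(p)$ is non-increasing, and $\Phi(1)\le2^d\Phi(1/2)$. ∎

The next proof uses the change of variables familiar from objective perturbation [8].

**Lemma 2.** *For every $T\subset[N]$, we have $\mu_T\le4^{|T|}(36\nu)^d\,\mu$.*

*Proof.* With probability $4^{-|T|}$, all weights $1+\xi_i$ with $i\in T$ vanish. Conditioning on this event reduces the claim to $T=\emptyset$. Note that $(36\nu)^d=(2/\eta)^{2d}$.

*Finite smooth functions.* Suppose first that $G$ and the $b_i$ are replaced by finite $C^2$ convex functions, with $G$ still strongly convex. For $u\in[0,2]^N$, put $F_u=G+\sum_iu_ib_i$. Then $\nabla F_u$ is a diffeomorphism of $\mathbb R^d$.

Subtract from $F_u$ a linear form whose coefficient vector has the density $\gamma_\varepsilon$ of $\mathcal N(0,\varepsilon I)$. Given $u$, the minimizer then has the density
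$$
w\mapsto\gamma_\varepsilon\Big(\nabla G(w)+\sum_iu_i\nabla b_i(w)\Big)\det\Big(\nabla^2G(w)+\sum_iu_i\nabla^2b_i(w)\Big).
$$

Fix $w$. Write each Hessian as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant is a polynomial in $u$ of degree at most $d$, with non-negative coefficients.

Consider one monomial, and compare its contribution under $u_i=1+\eta U_i$ and under $u_i=1+\xi_i$.

- The monomial involves at most $d$ variables. For each of them, $\mathcal L(1+\eta U_i)\le(2/\eta)\mathcal L(1+\xi_i)$.
- Given these variables, the others enter only through a linear image in $\mathbb R^d$. Lemma 1 applies to this image, at the cost of a factor $(2/\eta)^d$.

Summing over monomials, the averaged densities compare at every $w$ with the factor $(2/\eta)^{2d}$. Letting $\varepsilon\to0$ proves the claim for finite smooth functions.

*Approximation.* A proper closed convex function is the supremum of a sequence of affine functions $\ell_1,\ell_2,\dots$. It is therefore the increasing limit of the finite smooth convex functions
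$$
\frac1j\log\sum_{l\le j}2^{-l}e^{j\ell_l}.
$$
Monotonicity in $j$ follows from that of the $L^j$ norms on a probability space. Approximate in this way each $b_i$, and $G$ minus a positive multiple of $\|\cdot\|^2$.

For fixed $u$, we obtain continuous strongly convex functions $F^j_u\uparrow F_u$. Their minimizers lie in the bounded set $\{F^1_u\le\min F_u\}$. Any cluster point $\bar w$ satisfies $F^j_u(\bar w)\le\min F_u$ for every $j$, so it is the minimizer of $F_u$. The laws of the minimizers therefore converge weakly, and the inequality passes to the limit. ∎

### 6.3 The perturbed minimizer is often close

Let $\Delta_i$ be the quantity $\Delta$ of Section 2 for the barrier $b_i$. Define
$$
\mathcal B_T=\Big\{w\in\bigcap_{i\notin T}\Omega_i:\ \sum_{i\notin T}\Delta_i(w,w_T)\le d\Big\}.
$$

**Lemma 3.** *For every $T\subset[N]$, we have $\mu_T(\mathcal B_T)\ge9^{-d}$.*

*Proof.* All indices in this proof range over $[N]\setminus T$. The vectors $(\nabla b_i(w_T)^\top v)_i$, for $v\in\mathbb R^d$, form a subspace $E$ of dimension $r\le d$. Let $\zeta$ be the orthogonal projection of $U=(U_i)_i$ onto $E$. We first show that
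$$
\mathbb P\big(\|\zeta\|_\infty\le1,\ \|\zeta\|^2\le d\big)\ge9^{-d}. \tag{6}
$$

We may assume $r\ge1$. Let the columns of $O$ be an orthonormal basis of $E$, and put $X=O^\top U$, so that $\zeta=OX$. The set
$$K=\{x\in\mathbb R^r:\|Ox\|_\infty\le1,\ \|x\|_\infty\le1\}$$
lies in the ball of radius $\sqrt r$. The event $X\in K$ thus implies the event in (6). Vaaler's inequality, applied to $O$ stacked on the identity matrix, gives $\operatorname{vol}K\ge2^{r/2}$.

Since $\mathbb E\|X\|^2=r/3$, we have $\mathbb P(\|X\|\le\sqrt r)\ge2/3$. Let $B$ be the centered ball of radius $2\sqrt r$, whose volume is at most $(8\pi e)^{r/2}$. By Anderson's inequality and Fubini's theorem,
$$
\mathbb P(X\in K)\operatorname{vol}B\ge\int_B\mathbb P(X\in y+K)\,dy\ge\tfrac23\operatorname{vol}K.
$$
Hence $\mathbb P(X\in K)\ge\frac23(4\pi e)^{-r/2}\ge9^{-r}$, which proves (6).

Now let $w$ minimize $G+\sum_i(1+\eta U_i)b_i$. Put $v=w-w_T$ and $\Delta_i=\Delta_i(w,w_T)$. The two optimality conditions and the monotonicity of $\partial G$ give
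$$
\sum_i(1+\eta U_i)\Delta_i\le-\eta\sum_iU_i\nabla b_i(w_T)^\top v=-\eta\sum_i\zeta_i\nabla b_i(w_T)^\top v .
$$
By Definition 1 and (3), $|\nabla b_i(w_T)^\top v|\le\sqrt\nu(\Delta_i+\sqrt{\Delta_i})$. Also $\eta\sqrt\nu=1/3$ and $1+\eta U_i\ge2/3$. On the event in (6), it follows that
$$
\frac23\sum_i\Delta_i\le\frac13\sum_i|\zeta_i|\big(\Delta_i+\sqrt{\Delta_i}\big)\le\frac12\sum_i\Delta_i+\frac16\|\zeta\|^2 .
$$
Thus $\sum_i\Delta_i\le\|\zeta\|^2\le d$, that is, $w\in\mathcal B_T$. ∎

### 6.4 Counting patterns near a point

The following lemma is about quadratic forms only. The leverage estimate in its proof adapts the uniform sampling argument of [12].

**Lemma 4.** *Let $(H_i)_{i\in I}$ be a finite family of positive semidefinite $d\times d$ matrices. Put $|v|_i^2=v^\top H_iv$ and $A(v)=\{i:|v|_i\ge1\}$. On the set*
$$\Big\{v:\ \sum_{i\in I}\min(1,|v|_i^2)\le m\Big\},$$
*the map $A$ takes at most $e^{3.4m+2.1d}$ values.*

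*Proof.* Fix $\varepsilon>0$. For $R\subset I$, put
$$H_R=\varepsilon\,\mathrm{Id}+\sum_{i\in R}H_i,\qquad\sigma_i(R)=\operatorname{tr}(H_iH_R^{-1}).$$
Generate a random subset of $I$ in three steps:

1. draw $R$ uniformly among the subsets of $I$;
2. draw $w\sim\mathcal N(0,H_R^{-1})$;
3. select each $i$ independently with probability $p_i=\frac12\min(1,|w|_i^2)$.

Let $\pi$ be the law of the selected set. We show that $\pi$ gives a large mass to each value of $A$.

Fix an admissible $v$. Put $A=A(v)$, $J=I\setminus A$ and $s=\sum_{i\in J}|v|_i^2$, so that $|A|+s\le m$. Let $\mathbb Q$ be the law under which $R$ is a uniform subset of $J$ and $w\sim\mathcal N(v,H_R^{-1})$. Its Kullback–Leibler divergence from the original law of $(R,w)$ is
$$|A|\log2+\tfrac12\mathbb E_{\mathbb Q}\,v^\top H_Rv=|A|\log2+\frac s4+\frac\varepsilon2\|v\|^2 .$$
By the change of measure inequality,
$$
-\log\pi(A)\le|A|\log2+\frac s4+\frac\varepsilon2\|v\|^2-\sum_{i\in A}\mathbb E_{\mathbb Q}\log p_i-\sum_{i\in J}\mathbb E_{\mathbb Q}\log(1-p_i). \tag{7}
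$$

*Indices in $A$.* Since $|v|_i\ge1$, the Cauchy–Schwarz inequality gives $|w|_i\ge|v^\top H_iw|/|v|_i^2$. Given $R$, the right side has the law of $|1+\tau Z|$, where $\tau>0$ and $Z$ is standard normal.

We have $\mathbb P(|1+\tau Z|\le t)\le t$ for all $t\in[0,1]$. Indeed, for $t\le1/2$, the density of $1+\tau Z$ on $[-1/2,1/2]$ is at most $2/\sqrt{2\pi e}<1/2$. For $t\ge1/2$, the event requires $Z\le0$. So $\min(1,|w|_i)$ stochastically dominates a uniform variable on $[0,1]$, and
$$-\mathbb E_{\mathbb Q}\log p_i\le2+\log2 .$$

*Indices in $J$.* By convexity, $-\log(1-p_i)\le(\log2)\min(1,|w|_i^2)$. By concavity,
$$
\mathbb E_{\mathbb Q}\big[\min(1,|w|_i^2)\mid R\big]\le|v|_i^2+\min(1,\sigma_i(R)).
$$
We always have $\sum_{i\in R}\sigma_i(R)\le d$. For $i\notin R$, let $\lambda_l$ be the eigenvalues of $H_R^{-1/2}H_iH_R^{-1/2}$. Then
$$
\sigma_i(R\cup\{i\})=\sum_l\frac{\lambda_l}{1+\lambda_l}\ge\frac{\sigma_i(R)}{1+\sigma_i(R)}\ge\frac12\min(1,\sigma_i(R)).
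$$
Since $R$ is a uniform subset of $J$,
$$
\mathbb E_{\mathbb Q}\sum_{i\in J\setminus R}\sigma_i(R\cup\{i\})=\mathbb E_{\mathbb Q}\sum_{i\in R}\sigma_i(R)\le d.
$$
The indices in $J$ therefore contribute at most $(s+3d)\log2$ to (7).

Altogether,
$$
-\log\pi(A)\le(2+2\log2)|A|+\big(\tfrac14+\log2\big)s+3d\log2+\frac\varepsilon2\|v\|^2\le3.4m+2.1d+\frac\varepsilon2\|v\|^2 .
$$
Choose one $v$ for each of the finitely many values of $A$. The masses $\pi(A)$ sum to at most one, and the lemma follows by letting $\varepsilon\to0$. ∎

### 6.5 Proof of Theorem 2

Let $\mathcal T$ be the family of violated sets of size $k$. By Lemmas 2 and 3,
$$
\mu(\mathcal B_T)\ge4^{-k}(324\nu)^{-d}\qquad\text{for all } T\in\mathcal T. \tag{8}
$$

We now bound the number of sets $\mathcal B_T$, with $T\in\mathcal T$, that contain a given point $w$. Put $I=\{i:w\in\Omega_i\}$ and $H_i=\nabla^2b_i(w)$ for $i\in I$. These depend on $w$ alone.

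Suppose $w\in\mathcal B_T$, and let $v=w_T-w$. Then $[N]\setminus I\subset T$. Applying (3) to the indices outside $T$ gives
$$
\sum_{i\in I}\min(1,|v|_i^2)\le2d+k=:m .
$$
In particular $|A(v)|\le m$. For $i\in T\cap I$ we have $w+v\notin\Omega_i$, so $|v|_i\ge1$ by (2). Thus $T$ is the union of $[N]\setminus I$ and a subset of $A(v)$. By Lemma 4, there are at most $2^me^{3.4m+2.1d}$ such sets $T$.

Summing (8) over $\mathcal T$, we obtain
$$
|\mathcal T|\le4^k(324\nu)^d\,2^{2d+k}e^{3.4(2d+k)+2.1d}\le e^{6k+17d}\nu^d . \qquad∎
$$

### 6.6 Proof of Theorem 1

Put $V_\nu=\mathbb P_z(\hat w\notin\Omega_z,\ \nu_z\le\nu)$, so that $V\le V_\nu+\mathbb P(\nu_z>\nu)$. As in [7], we bound the moments of $V_\nu$ by adding test points.

Draw $N=n+k$ observations, and put $I=\{i\in[N]:\nu_{z_i}\le\nu\}$. For $|T|=k$, let $\hat w_T$ be the estimator (1) computed from the observations outside $T$. Call $T$ *bad* if $T\subset I$ and $\hat w_T\notin\Omega_{z_i}$ for all $i\in T$. By exchangeability,
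$$
\mathbb EV_\nu^k=\binom{n+k}k^{-1}\,\mathbb E\,\#\{\text{bad sets}\}.
$$

Condition on the observations, and define
$$
G(w)=n\psi^\top w+n\lambda g(w)+\sum_{i=1}^Nh_{z_i}(w)+\sum_{i\notin I}b_{z_i}(w). \tag{9}
$$
This function does not depend on $T$. If $T$ is bad, Assumption 1 shows that $\hat w_T$ minimizes $h_{z_i}$ for every $i\in T$. Adding these functions to the objective therefore leaves its minimizer unchanged. Hence $\hat w_T$ minimizes $G+\sum_{i\in I\setminus T}b_{z_i}$, and $T$ is a violated set for $G$ and $(b_{z_i})_{i\in I}$.

Theorem 2 and the inequality $\binom{n+k}k\ge n^k/k!$ give
$$
\mathbb E(nV_\nu)^k\le k!\,e^{6k+17d}\nu^d\qquad\text{for all } k\ge0 .
$$
Summing the exponential series,
$$
\mathbb E\exp\Big(\frac{nV_\nu}{2e^6}\Big)\le2e^{17d}\nu^d .
$$
Markov's inequality gives the first claim, and Jensen's inequality gives the second. ∎

### 6.7 Proof of Theorem 3

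Changing $\lambda$ only rescales $\hat w$, so we take $n\lambda=1$. In both constructions below, the probability left unassigned goes to the empty multiset. We write $e_j$ for the coordinate vectors.

*A basic example.* Give probability $1/(2n)$ to each singleton $\{e_j\}$ with $j\le\min(d,n)$. Each is absent from the sample with probability at least $1/2$. In that case $\hat w_j=0$ and its constraint is violated. Thus $\mathbb EV\ge\min(d,n)/(4n)$, which proves the theorem when $\nu<2^{328}$ or $n<d$.

From now on, assume $\nu\ge2^{328}$ and $n\ge d$. Put
$$
B=\lfloor d/3\rfloor,\qquad m=\min\Big(\Big\lfloor\frac{\log_2\nu}{41}\Big\rfloor,\Big\lfloor\frac{8n}B\Big\rfloor\Big)\ge8 .
$$
We construct $m$ types of observations in $\mathbb R^3$. The position of the minimizer will encode which types were sampled, and each absent type will exclude that position.

*Encoding the sample.* Let $\mathcal A$ be the set of $a\in\mathbb N^m$ with $1\le|a|\le m/2$, where $|a|=\sum_ja_j$. We have $|\mathcal A|\le2^{3m/2}$.

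There is a vector $q\in\{1,\dots,8^m\}^m$ such that $q^\top a/|a|\ne q^\top a'/|a'|$ whenever $a,a'\in\mathcal A$ have different supports. Indeed, for a uniformly random $q$, each of these non-trivial linear equalities holds with probability at most $8^{-m}$, and there are fewer than $8^m$ pairs.

Define the unit vectors
$$
\theta_a=\frac{\big(\sqrt{|a|},\ \sqrt{q^\top a}\big)}{\sqrt{|a|+q^\top a}}\in\mathbb R^2 .
$$
The square of the first coordinate is a fraction with denominator at most $16^m$. For $a,a'$ with different supports, these fractions are distinct, so $\|\theta_a-\theta_{a'}\|\ge2^{-8m-1}$. Consequently,
$$
1-\theta_a^\top\theta_{a'}\ge2^{-16m-3}\ge\varepsilon:=2^{-17m}. \tag{10}
$$

*The observations.* Put $K=2^{37m}$ and $x_a=(-\theta_a,1-\varepsilon)\in\mathbb R^3$. The multiset of type $j$ contains:

- $K$ copies of $e_1$, $Kq_j$ copies of $e_2$ and $K(1+q_j)$ copies of $e_3$;
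- one copy of $x_a$ for each $a\in\mathcal A$ with $a_j=0$.

Its size is at most $2^{41m}\le\nu$. For small $t>0$, the point $(t,t,1)$ satisfies the constraints of all types.

*The minimizer.* Suppose that type $j$ is sampled $a_j$ times, with $a\in\mathcal A$. The objective, multiplied by $n$, is $\Phi(w)-\sum_{l=1}^W\log(w^\top x^{(l)})$, where
$$
\Phi(w)=\tfrac12\|w\|^2-K\big(|a|\log w_1+q^\top a\,\log w_2+(|a|+q^\top a)\log w_3\big).
$$
Here $W\le\frac m22^{3m/2}<2^{3m-1}$, and each $x^{(l)}$ equals $x_{a'}$ for some $a'$ whose support differs from that of $a$.

The minimizer of $\Phi$ is $w^0=s(\theta_a,1)$, with $s^2=K(|a|+q^\top a)\ge K$. By (10), $(w^0)^\top x^{(l)}\ge0$ for every $l$. Strong convexity of $\Phi$ and the optimality of $\hat w$ give
$$
\|\hat w-w^0\|^2\le\nabla\Phi(\hat w)^\top(\hat w-w^0)=\sum_{l=1}^W\Big(1-\frac{(w^0)^\top x^{(l)}}{\hat w^\top x^{(l)}}\Big)\le W .
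$$
Since $(w^0)^\top x_a=-s\varepsilon$ and $\|x_a\|\le\sqrt2$, we obtain
$$
\hat w^\top x_a\le-\sqrt K\,\varepsilon+\sqrt{2W}<0 .
$$
Every absent type contains $x_a$ and is therefore violated. There are at least $m/2$ absent types.

*The distribution.* Place a copy of this construction in each of $B$ disjoint blocks of three coordinates. Give each of the $Bm$ types probability $1/(8n)$. The objective separates over the blocks.

The number of observations in one block is binomial with mean $m/8$. It exceeds $m/2$ with probability at most $1/4$, and it is zero with probability at most $e^{-1}$. So the count vector of the block lies in $\mathcal A$ with probability at least $1/3$. When it does, the block contributes at least $m/(16n)$ to $V$. Hence
$$
\mathbb EV\ge\frac{Bm}{48n}\ge c\min\Big(1,\frac{d\log(2\nu)}n\Big). \qquad∎
$$

### 6.8 Proof of Proposition 1

Follow Section 6.6 with $k=1$ and $\nu=1$, absorbing the zero barriers into the function $G$ of (9). It suffices to show that at most $4d$ singletons are violated for the barriers $b_j=-\log(w^\top x_j)$.

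Let $w=w_\emptyset$. The vectors $(v^\top x_j/w^\top x_j)_j$, for $v\in\mathbb R^d$, form a subspace of dimension at most $d$. Let $P$ be the orthogonal projector onto it.

Suppose that $\{i\}$ is violated, and put $\rho_j=(w_{\{i\}}-w)^\top x_j/w^\top x_j$. Then $s=-\rho_i\ge1$, and $\rho_j>-1$ for $j\ne i$. Monotonicity of $\partial G$ gives
$$
\sum_{j\ne i}\frac{\rho_j^2}{1+\rho_j}\le s .
$$
Since $\rho_j^2/(1+\rho_j)\ge\rho_j-1$, we have $1+\rho_j\le2+s$. Therefore $\|\rho\|^2\le s^2+s(2+s)\le4s^2$.

As $\rho$ lies in the range of $P$, we get $P_{ii}\ge\rho_i^2/\|\rho\|^2\ge1/4$. The trace of $P$ is at most $d$, so there are at most $4d$ such indices. ∎
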